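# The price of local equivalence in linear bilevel programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

The KKT reformulation of a linear bilevel program with $n$ variables and constraints has fewer than $n$ complementarity constraints, but it may have spurious local solutions. We ask how many complementarity constraints a linearly constrained description of the bilevel feasible set needs if it is to create no spurious local solution for any linear objective of the leader. In the worst case the answer is $\Theta(n\log n)$. The lower bound is unconditional, allows any number of auxiliary variables and linear constraints, and holds for problems whose constraint set is a polytope with nondegenerate vertices. For rational data, the upper bound is attained in polynomial time. If the leader also controls coefficients of the follower's objective, then $\Omega(n^2)$ complementarity constraints may be needed, even for one fixed objective of the leader.

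**Keywords:** Bilevel linear programming, local optimization, complementarity constraints, extended formulations, lower bounds.

## 1 Introduction

This paper deals with one-level reformulations of the linear bilevel program

$$\begin{array}{lll} \text{(LBP)} & \max_{x,y} & c_1^T x + c_2^T y \\ & \text{s.t.} & x \geq 0,\quad y \in \arg\max\{b^Ty' : A_1x+A_2y'\le a,\ y'\ge 0\}, \end{array}$$

where $x\in\mathcal R^{n_1}$, $y\in\mathcal R^{n_2}$ and $a\in\mathcal R^m$. We put $n=n_1+n_2+m$.

The KKT conditions of the follower turn LBP into a problem $(P)$ with linear constraints and $n_2+m$ complementarity constraints. Campêlo and Scheimberg (Ref. 1) showed that a local solution of $(P)$ need not give a local solution of LBP. By their Theorem 3.1, a feasible point solves LBP locally exactly when it solves $(P)$ locally together with *every* extreme multiplier. Dempe and Dutta (Ref. 2) studied the same phenomenon for convex followers. It also occurs in other models with implicit variables, including duality-based reformulations (Refs. 3, 4). Levin, Kileel and Boumal (Ref. 5) proved that a parametrization creates no spurious local solution, whatever the continuous objective, if and only if it is an open map.

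These works do not say how large a reformulation must be if it is to be free of the defect. Neither do the hardness results on recognizing and finding local solutions of LBP (Refs. 6, 7), which concern running time. We know of no earlier superlinear bound on the number of complementarity constraints.

Our aim is to determine the cost of removing the words "every extreme multiplier" from the theorem of Ref. 1. We admit every description of the feasible set by linear and complementarity constraints in arbitrarily many variables. Like the constraints of $(P)$, the description must serve all objectives $(c_1,c_2)$. We obtain the following results, with logarithms in base 2.

- For an explicit family of problems, every such description without spurious local solutions has at least $(n\log n)/600$ complementarity constraints (Theorem 3.1). These problems satisfy the nondegeneracy assumption of the algorithm in Ref. 1.
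- Every LBP has a description without spurious local solutions that uses $O(n\log n)$ complementarity constraints and $O(n^2)$ variables and linear constraints (Theorem 4.1).
- If the leader also enters the objective of a linear or strictly concave quadratic follower, a quadratic number may be needed. This holds even if the description is designed for a single objective (Theorem 5.1).

Several ingredients come from elsewhere. Averaging lifted points is a standard tool in mixed-integer representability (Ref. 8). We regard complementarity constraints as cells of a write-once memory, in the spirit of Ref. 9. Our hard set system is built from parking functions (Ref. 10), and encoding a monotone condition as the feasibility of a linear system is the model of Ref. 11. The upper bound combines the level-set decomposition behind the Lovász extension (Ref. 12) with sorting networks (Ref. 13), which Goemans (Ref. 14) used for extended formulations. It also uses computable bounds on multipliers, as in Ref. 15. The quadratic bound counts regions cut out by knapsack hyperplanes, as Dobkin and Lipton (Ref. 16) did for decision trees.

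Section 2 defines the reformulations under study. Section 3 proves the lower bound and section 4 gives the matching construction. Section 5 treats followers whose objective depends on the leader.

## 2 Preliminaries

We write $[k]=\{1,\dots,k\}$, and $\mathbf 1$ is a vector of ones. Following Ref. 1, except that we omit the zero block of $s$, let

$$Z=\{z=(x,y,w)\ge0: A_1x+A_2y+w=a\},\qquad S=\{s=(v,u)\ge0: Bs=b\},$$

where $Bs=A_2^Tu-v$. The feasible set of LBP is

$$F=\{z\in Z: v^Ty+u^Tw=0\ \text{ for some } (v,u)\in S\}.$$

On $Z$ the slack $w$ is an affine function of $(x,y)$. Hence every linear function $c^Tz$ is, up to a constant, a possible objective of the leader.

**Definition 2.1** *A **formulation** of $F$ with $p$ pairs consists of a polyhedron $R$ of any dimension, affine functions $\varphi_k^0,\varphi_k^1$ $(k\in[p])$ that are nonnegative on $R$, and an affine map $\pi$, such that $\pi(Q)=F$ for*

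$$Q=\{q\in R:\ \varphi_k^0(q)\,\varphi_k^1(q)=0\ \text{ for all } k\in[p]\}.$$

*It is **exact for** $c$ if $\pi$ maps every local maximizer of $c^T\pi(q)$ on $Q$ to a local maximizer of $c^Tz$ on $F$. It is **locally exact** if it is exact for every $c$.*

By continuity, every preimage of a local solution of LBP is a local maximizer on $Q$. Thus a locally exact formulation is equivalent to LBP both globally and locally. The constraints of $(P)$ are a formulation with $n_2+m$ pairs, which in general is not locally exact. A binary variable, or the maximum of two affine functions, can be modelled with one pair.

A formulation is **open** if, for every $q\in Q$ and every sequence $z^\nu\to\pi(q)$ in $F$, there are $q^\nu\to q$ in $Q$ with $\pi(q^\nu)=z^\nu$. An open formulation is locally exact, because a sequence of better points in $F$ lifts to a sequence of better points in $Q$ (cf. Ref. 5).

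The **pattern** of $q\in R$ is

$$\alpha(q)=\{(k,\epsilon)\in[p]\times\{0,1\}:\ \varphi_k^\epsilon(q)>0\}.$$

A subset of $[p]\times\{0,1\}$ is **consistent** if it does not contain both $(k,0)$ and $(k,1)$ for any $k$. Thus $Q$ consists of the points of $R$ with a consistent pattern. A union of consistent sets is consistent as soon as the union of any two of them is.

**Lemma 2.1** *(i) Let $q^1,\dots,q^r\in Q$, and suppose that $\alpha=\bigcup_i\alpha(q^i)$ is consistent. Then every convex combination of these points with positive weights lies in $Q$ and has pattern $\alpha$.*

*(ii) Every $q\in Q$ has a neighborhood in $Q$ on which $\alpha(\cdot)\supseteq\alpha(q)$.*

**Proof:** An affine function that is nonnegative on $R$ is positive at such a combination exactly when it is positive at some $q^i$. This gives (i). Assertion (ii) follows by continuity. ■

## 3 A lower bound

We build a problem in which certain slack variables can be made positive one at a time, in very many orders. A locally exact formulation must follow each order with an increasing sequence of patterns. We then show that the last pattern reveals much of the order, which forces $p$ to be large.

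### 3.1 The instances

Fix an integer $t\ge9$ and let

$$K=2^t,\qquad \ell=K^2,\qquad L=2K\ell,\qquad E=[K]\times[L].$$

We call $\{j\}\times[L]$ the $j$-th **block** of $E$. For $\sigma\subseteq E$ put $\sigma_j=\{i:(j,i)\in\sigma\}$, and define

$$\Delta=\{\sigma\subseteq E:\ \text{there is a permutation }\rho\text{ of }[K]\text{ with }|\sigma_j|\le\rho(j)\ell\text{ for all }j\}.$$

Equivalently, $\sigma\in\Delta$ if and only if, for each $r\in[K]$, at least $r$ blocks satisfy $|\sigma_j|\le r\ell$.

The first task is to describe $\Delta$ by only $O(|E|)$ linear inequalities. Let $C=L^{2L}$ and $\Lambda=L^{4L}$. We use nonnegative variables $u_{ji},u'_{ji}$ for $(j,i)\in E$ and $\lambda_{jr}$ for $j,r\in[K]$. With the abbreviation $\tau_{ji}=u'_{ji}-u_{ji}$, consider the system

$$u'_{ji}\le 2u_{ji}\qquad ((j,i)\in E),\tag{1}$$

$$\sum_r\lambda_{jr}=1\quad(j\in[K]),\qquad \sum_j\lambda_{jr}=1\quad(r\in[K]),\tag{2}$$

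$$\sum_i\tau_{ji}\ \ge\ \sum_r\lambda_{jr}\Lambda^{L-r\ell}\qquad(j\in[K]),\tag{3}$$

$$-C\Lambda^k\ \le\ \sum_i i^k\tau_{ji}\ \le\ C\Lambda^k\qquad(j\in[K],\ k\in[L]).\tag{4}$$

**Lemma 3.1** *System (1)–(4) has a nonnegative solution with $u_e=0$ for all $e\in\sigma$ if, and only if, $\sigma\in\Delta$.*

**Proof:** Let $\sigma\in\Delta$ with permutation $\rho$, and let $\lambda$ be the matrix of $\rho$. Fix $j$, put $d=L-\rho(j)\ell\ge1$, and choose $W\subseteq[L]\setminus\sigma_j$ with $|W|=d$. Define

$$\tau_{ji}=\Lambda^d\prod_{h\in W\setminus\{i\}}\frac{h}{h-i}\quad(i\in W),\qquad \tau_{ji}=0\quad(i\notin W).$$

By Lagrange interpolation, $\sum_i\tau_{ji}\psi(i)=\Lambda^d\psi(0)$ for every polynomial $\psi$ of degree less than $d$. So (3) holds, and the sum in (4) vanishes for $1\le k<d$. For $d\le k\le L$ its absolute value is at most $d\,\Lambda^dL^{d-1}L^k\le C\Lambda^k$. The values $u_{ji}=|\tau_{ji}|$ and $u'_{ji}=|\tau_{ji}|+\tau_{ji}$ satisfy (1) and vanish on $\sigma$.

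Conversely, take a solution with $u_e=0$ on $\sigma$. By (1), $\tau_e=0$ on $\sigma$. By (2) and Birkhoff's theorem, $\lambda$ is a convex combination of the $K!$ permutation matrices. Hence some permutation $\rho$ has $\lambda_{j\rho(j)}\ge1/K!$ for all $j$. Fix $j$, let $f=L-|\sigma_j|$, and put

$$\psi(X)=\prod_{i\in[L]\setminus\sigma_j}(1-X/i)=1+\sum_{k=1}^f\psi_kX^k .$$

We have $1+\sum_k|\psi_k|\le\prod_{i=1}^L(1+1/i)=L+1$. Moreover $\sum_i\tau_{ji}\psi(i)=0$, since every term vanishes. By (3) and (4),

$$\frac{\Lambda^{L-\rho(j)\ell}}{K!}\le\sum_i\tau_{ji}=-\sum_{k=1}^f\psi_k\sum_ii^k\tau_{ji}\le LC\Lambda^f .$$

As $K!\,LC<\Lambda$, it follows that $L-\rho(j)\ell\le f$, that is, $|\sigma_j|\le\rho(j)\ell$. ■

Collect all $m'=2KL+K^2$ variables of (1)–(4) in one vector, again denoted by $u$. We identify $E$ with the subset of $[m']$ that indexes the variables $u_{ji}$. After splitting the equations, the system reads $Gu\ge b$, with $3KL+5K$ rows and integer data. Let $\mathrm{LBP}_K$ be the problem with $x\in\mathcal R^{m'}_+$ and follower

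$$\max\{b^Ty:\ -x+G^Ty\le a',\quad \mathbf 1^Tx+\mathbf 1^Ty\le a_0,\quad y\ge0\},$$

where

$$(a',a_0)=(-1,\dots,-1,\,m'+1)+(\varepsilon,\varepsilon^2,\dots,\varepsilon^{m'+1}).$$

The last constraint makes $Z$ a polytope. For each basis, each basic variable is a nonzero polynomial in $\varepsilon$ whose coefficients have encoding length polynomial in $K$. So we can fix $\varepsilon\in(0,1)$, of polynomial encoding length, for which all vertices of $Z$ are nondegenerate. Then $a'<0$ and $a_0+\mathbf 1^Ta'>0$. All data have encoding length polynomial in $K$, and

$$n=7KL+2K^2+5K+1\le16K^4.\tag{5}$$

Denote the slacks by $w_1,\dots,w_{m'}$ and $w_0$. We call $z\in Z$ **admissible** if $y=0$, $w_0>0$, and $w_i=0$ for all $i\in[m']\setminus E$. For such a point put $\sigma(z)=\{e\in E:w_e>0\}$. The point with $x=-a'$ and $y=0$ is admissible and has $\sigma(z)=\emptyset$.

**Corollary 3.1** *An admissible point $z$ is feasible to $\mathrm{LBP}_K$ if, and only if, $\sigma(z)\in\Delta$.*

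**Proof:** Since $w_0>0$, the multiplier of the last constraint must vanish. Since $y=0$, complementarity does not restrict $v$. What remains is $u\ge0$, $Gu\ge b$ and $u_e=0$ on $\sigma(z)$. Now apply Lemma 3.1. ■

### 3.2 Two properties of a locally exact formulation

Fix a locally exact formulation of $\mathrm{LBP}_K$ with $p$ pairs. We call $q\in Q$ admissible if $\pi(q)$ is, and we write $\sigma(q)=\sigma(\pi(q))$. As $\emptyset\in\Delta$, there is an admissible $q^0$ with $\sigma(q^0)=\emptyset$.

**Lemma 3.2** *If $q^1,\dots,q^r$ are admissible and $\bigcup_i\alpha(q^i)$ is consistent, then $\bigcup_i\sigma(q^i)\in\Delta$.*

**Proof:** By Lemma 2.1, the average $q$ of these points lies in $Q$. It is admissible and $\sigma(q)=\bigcup_i\sigma(q^i)$. Since $\pi(q)\in F$, Corollary 3.1 applies. ■

**Lemma 3.3** *Let $q$ be admissible, and let $e\in E\setminus\sigma(q)$ satisfy $\sigma(q)\cup\{e\}\in\Delta$. Then there is an admissible $q'$ with $\sigma(q')=\sigma(q)\cup\{e\}$ and $\alpha(q')\supseteq\alpha(q)$.*

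**Proof:** Let $\eta(z)$ be the sum of all components of $y$ and of all $w_i$ with $i\in[m']\setminus(\sigma(q)\cup\{e\})$. For a positive integer $N$, consider the objective $f_N(z)=w_e-N\eta(z)$, which vanishes at $\pi(q)$.

Starting from $\pi(q)$, increase $x_e$ and $w_e$ and decrease $w_0$ by the same small amount. By Corollary 3.1 this gives a feasible point with $f_N>0$. So $\pi(q)$ is not a local solution for $f_N$. By local exactness and Lemma 2.1(ii), there is $q_N\in Q$ with $f_N(\pi(q_N))>0$ and $\alpha(q_N)\supseteq\alpha(q)$.

Some pattern $\beta$ equals $\alpha(q_N)$ for infinitely many $N$. The polyhedron

$$R_\beta=\{\tilde q\in R:\ \varphi_k^\epsilon(\tilde q)=0\ \text{ for all }(k,\epsilon)\notin\beta\}$$

is contained in $Q$, and it contains $q$ and these $q_N$. Its image under $(w_e,\eta)\circ\pi$ is a polyhedron in $\mathcal R^2_+$. This image contains the origin, and it contains points with $w_e>0$ and $\eta/w_e$ arbitrarily small. The cone generated by a polyhedron containing the origin is closed, so here it contains $(1,0)$. Therefore some $\tilde q\in R_\beta$ has $w_e>0$ and $\eta=0$. The point $q'=(q+\tilde q)/2$ has the required properties. ■

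For each $q$ and $e$ as in Lemma 3.3 we fix one such point and denote it by $q\oplus e$. Its **increment** is

$$I(q,e)=\alpha(q\oplus e)\setminus\alpha(q).$$

The move $(q,e)$ is **cheap** if $|I(q,e)|\le t$.

### 3.3 The counting argument

A **play** starts at $q^0$ and consists of steps $q\to q\oplus e$. The steps are grouped in **batches**, each made of $\ell$ consecutive steps in one block. At a step in block $j$, the **options** are the first $K\ell$ elements of that block outside $\sigma(q)$. Any option may be chosen as $e$. The blocks are visited in rounds, as follows.

- In round 1, the blocks $1,\dots,K$ receive one batch each, in this order.
- Round $r+1$, for $r=1,\dots,K$, begins with $r-1$ **retired** blocks, holding $\ell,2\ell,\dots,(r-1)\ell$ elements of $\sigma$. The other $K-r+1$ blocks hold $r\ell$ elements each and are declared **waiting**. The waiting blocks are selected one at a time, by the rule given below. A selected block stops waiting and receives a batch at once, except that the last one is retired instead.

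Throughout round $r+1$, one block that was waiting at its start keeps exactly $r\ell$ elements, and no block exceeds $(r+1)\ell$. Hence every option keeps $\sigma$ in $\Delta$, as it clearly does in round 1. No block ever exceeds $K\ell=L-K\ell$ elements, so $K\ell$ options always exist. There are $K(K+1)/2$ batches, and the number of steps is

$$T=\ell K(K+1)/2\ge K^4/2.$$

**Selection rule.** Let $\hat q$ be the current point. A **rival** of a waiting block $j$ is a cheap move $(q,e)$ such that

- a step of the latest batch of $j$ was taken from $q$,
- $e$ was an option at that step, and
- $e\notin\sigma(\hat q)$.

Set $H=\emptyset$ and scan the waiting blocks in increasing order. If the scanned block has a rival $(q,e)$ for which $\alpha(\hat q)\cup H\cup I(q,e)$ is consistent, take the first such rival, add $I(q,e)$ to $H$, and continue. Otherwise stop and select the scanned block. The current set $H$ is then called the **label** of the latest batch of that block.

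**Lemma 3.4** *The rule always selects a block. The resulting label satisfies $|H|\le Kt$, and $\alpha(\hat q)\cup H$ is consistent.*

**Proof:** The last two assertions hold by construction. Suppose that, in round $r+1$, the scan accepts a rival $(q_j,e_j)$ for every waiting block $j$. Patterns increase along a play, so $\alpha(q_j\oplus e_j)\subseteq\alpha(\hat q)\cup H$. Apply Lemma 3.2 to $\hat q$ and the points $q_j\oplus e_j$. It shows that adding all the $e_j$ to $\sigma(\hat q)$ gives a member of $\Delta$. But in this set only the $r-1$ retired blocks have at most $r\ell$ elements, a contradiction. ■

The rule depends only on the steps already taken. So a play is determined by its choices of options, and there are exactly $(K\ell)^T$ plays. Each batch of round $r$ gets exactly one label, during round $r+1$.

Consider a play with final pattern $\alpha^*$, and a step taken from $q$ in a batch with label $H$. An option $e$ at this step is a **candidate** if $(q,e)$ is cheap and both $I(q,e)\cup\alpha^*$ and $I(q,e)\cup H$ are consistent.

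**Lemma 3.5** *Each step has at most $\ell$ candidates. If the move actually made is cheap, the chosen option is one of them.*

**Proof:** Let $j$ be the block of the step, and let $\hat q$ be the point at which its batch was labelled. Then $\alpha(\hat q)\subseteq\alpha^*$. The increment of the move actually made is contained in $\alpha(\hat q)$, and $\alpha(\hat q)\cup H$ is consistent. This proves the second assertion.

Now let $e$ be any candidate. Any two of the sets $\alpha(\hat q)$, $H$ and $I(q,e)$ have a consistent union, so the union of all three is consistent. Since the scan stopped at $j$, the move $(q,e)$ is not a rival. Thus $e\in\sigma(\hat q)\setminus\sigma(q)$. As $e$ lies in block $j$, it is one of the $\ell$ elements chosen in this batch. ■

**Theorem 3.1** *Let $K=2^t$ with $t\ge9$. Every locally exact formulation of $\mathrm{LBP}_K$ has*

$$p\ \ge\ \frac{(t-2)K^4}{6}\ \ge\ \frac{n\log n}{600}$$

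*pairs, whatever its number of variables and linear constraints.*

**Proof:** The second inequality follows from (5), which gives $n\log n\le64(t+1)K^4$. The first is clear if $2p+1>K^5$, so assume that $2p+1\le K^5$. We encode a play by recording

1. its final pattern $\alpha^*$;
2. the labels of its $T/\ell$ batches, in the order in which the batches were played;
3. the set of steps whose move is not cheap;
4. for each step, the position of the chosen element among the candidates if the move is cheap, and among the options otherwise.

The record determines the play. Indeed, suppose that the play has been recovered up to some step. Then the current point, the current block and the options are known. Items 1 and 2 determine the candidates, and items 3 and 4 identify the chosen element.

We now count the records. There are at most $3^p$ possibilities for item 1 and $2^T$ for item 3. Since $\ell=K^2$ and $5t^2\le K$, the number for item 2 is at most

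$$(2p+1)^{Kt\,T/\ell}\le2^{5t^2T/K}\le2^T .$$

The increments along a play are disjoint subsets of $\alpha^*$, and $|\alpha^*|\le p$. So at most $p/t$ moves are not cheap. By Lemma 3.5, once item 3 is given, item 4 has at most $\ell^TK^{p/t}=\ell^T2^p$ possibilities. Therefore

$$(K\ell)^T\le6^p\,4^T\ell^T .$$

It follows that $p\ge(t-2)T/\log6\ge(t-2)K^4/6$. ■

**Remark 3.1** The assumption that $R$ is a polyhedron was used only in Lemma 3.3. For an open formulation that lemma is immediate from Corollary 3.1 and Lemma 2.1(ii). So the bound also holds for open formulations in which $R$ is an arbitrary convex set.

**Remark 3.2** The proof uses exactness for the whole family of objectives $f_N$, and these are not generic. Theorem 3.1 makes no assertion about formulations that need only be exact for one objective, or for almost all objectives.

## 4 A matching formulation

We return to an arbitrary LBP. If $S=\emptyset$ then $F=\emptyset$, so assume that $S\ne\emptyset$. Let $d=n_2+m$ and $\zeta=(y,w)\in\mathcal R^d$.

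Let $U>0$ bound the components of all vertices of $S$. For rational data, Cramer's rule gives such a bound in polynomial time. For $z\in F$, the set $S(z)=\{s\in S:s^T\zeta=0\}$ is a nonempty face of $S$, so it contains a vertex of $S$ (Ref. 1, Propositions 3.1 and 3.2).

By Ref. 13, there is a network of $O(d\log d)$ comparators, constructible in polynomial time, that sorts any $d$ numbers. We model a comparator with inputs $\xi,\xi'$ and outputs $\xi^+=\max\{\xi,\xi'\}$, $\xi^-=\min\{\xi,\xi'\}$ by one pair:

$$\xi^+\ge\xi,\qquad \xi^+\ge\xi',\qquad(\xi^+-\xi)(\xi^+-\xi')=0,\qquad \xi^-=\xi+\xi'-\xi^+.\tag{6}$$

Feed $\zeta$ into the network and call its outputs $\zeta_{(1)}\ge\dots\ge\zeta_{(d)}$. Put $\delta_k=\zeta_{(k)}-\zeta_{(k+1)}$, where $\zeta_{(d+1)}=0$. For $k\in[d]$ introduce variables $\chi^k,s^k\in\mathcal R^d$, subject to the linear constraints

$$0\le\chi^k\le\delta_k\mathbf 1,\qquad \mathbf 1^T\chi^k=k\delta_k,\qquad \sum_{i=1}^d\chi^i=\zeta,\tag{7}$$

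$$Bs^k=\delta_kb,\qquad 0\le s^k\le U(\delta_k\mathbf 1-\chi^k).\tag{8}$$

**Theorem 4.1** *The constraints $z\in Z$ and (6)–(8), with $\pi$ the projection onto $z$, are an open, and hence locally exact, formulation of $F$. It has $O(n\log n)$ pairs and $O(n^2)$ variables and linear constraints. For rational data it can be built in polynomial time.*

**Proof:** The assertions on size are clear. Fix $z\in Z$. Constraints (6) determine the network variables and the $\delta_k\ge0$ as continuous functions of $z$. When $\delta_k>0$, the set $T_k$ of indices of the $k$ largest components of $\zeta$ is unique. Denote its incidence vector by $\mathbf 1_{T_k}$.

We first show that (7) has exactly one solution, namely $\chi^k=\delta_k\mathbf 1_{T_k}$ if $\delta_k>0$ and $\chi^k=0$ otherwise. These vectors do satisfy (7). For any solution, the first two conditions in (7) give

$$\zeta^T\chi^k\le\delta_k(\zeta_{(1)}+\dots+\zeta_{(k)}),$$

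with equality only for the stated vector. Summed over $k$, both sides equal $\zeta^T\zeta$. Hence equality holds for every $k$.

Consequently, (8) says that $s^k=0$ if $\delta_k=0$. If $\delta_k>0$, it says that $s^k/\delta_k$ lies in $S\cap[0,U]^d$ and vanishes on $T_k$.

If $z\in F$, we can satisfy (8) with $s^k=\delta_k\hat s$, where $\hat s$ is a vertex of $S$ in $S(z)$. Conversely, suppose that (8) holds. If $\zeta=0$, then $z\in F$ because $S\neq\emptyset$. Otherwise take the largest $k$ with $\delta_k>0$. Then $T_k$ is the support of $\zeta$, so $s^k/\delta_k\in S(z)$. Thus $\pi(Q)=F$.

Finally, let $\bar q\in Q$ have components $\bar z,\bar\delta_k,\bar s^k$, and let $z^\nu\to\bar z$ in $F$. For large $\nu$ we lift $z^\nu$ as follows. If $\bar\delta_k>0$, the set $T_k$ is the same for $z^\nu$ and $\bar z$, and we take $s^k=(\delta_k^\nu/\bar\delta_k)\bar s^k$. If $\bar\delta_k=0$, we take $s^k=\delta_k^\nu\hat s^\nu$, where $\hat s^\nu$ is a vertex of $S$ in $S(z^\nu)$. In this case $\chi^k$ and $s^k$ tend to $0$, which is their value at $\bar q$. So the lifted points converge to $\bar q$. ■

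**Corollary 4.1** *Let $p^*(n)$ be the least integer such that every LBP with $n_1+n_2+m\le n$ has a locally exact formulation with at most $p^*(n)$ pairs. Then $p^*(n)=\Theta(n\log n)$.*

**Proof:** The upper bound is Theorem 4.1. For the lower bound, apply Theorem 3.1 to the largest power of two $K$ with $16K^4\le n$, which satisfies $K^4>n/256$. ■

**Remark 4.1** In example (E1) of Ref. 1, the leader maximizes $-x$, and the follower minimizes $y$ subject to $x+y\ge2$, $x\le y$ and $y\geq 0$. At $x=y=1$ we have $\zeta=(1,0,0)$. With the multiplier $\bar s=(0,0,1)$ this point is a spurious local solution of $(P)$, because the better points $\zeta=(1+\varepsilon,0,2\varepsilon)$ require the distant multiplier $\hat s=(0,1,0)$. In (7)–(8) the passage is continuous, with $s^1=(1-\varepsilon)\bar s$ and $s^2=2\varepsilon\hat s$.

## 5 Leader's variables in the follower's objective

The KKT conditions remain linear complementarity constraints when the leader also controls the linear term of a concave quadratic objective of the follower. Definition 2.1 applies unchanged to the feasible set of such a problem. We show that Theorem 4.1 does not extend to this class.

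Fix $\gamma\ge0$ and an integer $k\ge3$. Let

$$\Gamma=\{g\in\mathcal R^{2k}:\ g_i=2^{i-1}\text{ for }i\le k,\quad 1\le g_i\le2^k\text{ for }i>k\}.$$

The leader chooses $g\in\Gamma$, $\xi\in[0,1]^{2k}$ and $\theta,\theta'\in[2^k,2^k+1]$. The follower chooses $y=(y_0,\dots,y_{2k})$ and $y'=(y'_0,\dots,y'_{2k})$, free in sign. The problem is

$$\begin{array}{lll}(\mathrm E_k)&\max& y_0'-y_0\\ &\text{s.t.}&(y,y')\text{ solves}\\ &&\quad\max\ \ \theta y_0+\theta'y'_0+\sum_{i=1}^{2k}g_i(y_i+y_i')-\frac\gamma2\left(\|y\|_2^2+\|y'\|_2^2\right)\\ &&\quad\text{s.t.}\ \ \ y_i\le0,\ \ y_i+y_0\le\xi_i,\ \ y'_i\le0,\ \ y'_i+y'_0\le\xi_i\quad(i\in[2k]).\end{array}$$

It has $O(k)$ variables and constraints, and its KKT formulation has $8k$ pairs. Let $\mu_i,\omega_i\ge0$ be the multipliers of $y_i\le0$ and $y_i+y_0\le\xi_i$. Stationarity reads

$$g_i-\gamma y_i=\mu_i+\omega_i\quad(i\in[2k]),\qquad \theta-\gamma y_0=\sum_i\omega_i,\tag{9}$$

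and likewise for the primed variables.

Put $\bar\theta=2^k+\frac12$ and $g(J)=\sum_{i\in J}g_i$. For $g\in\Gamma$, let $z(g)$ be the point with this $g$ and with $\xi=0$, $\theta=\theta'=\bar\theta$, $y=y'=0$. Since $0\le\bar\theta\le g([2k])$, system (9) is solvable at $z(g)$. So $z(g)$ is feasible, with objective value $0$.

**Lemma 5.1** *The point $z(g)$ is a local solution of $(\mathrm E_k)$ if, and only if, $g(J)\ne\bar\theta$ for all $J\subseteq[2k]$.*

**Proof:** Suppose that feasible points with $y_0'>y_0$ converge to $z(g)$, and denote their $g$-components by $\tilde g$. Passing to a subsequence, we may assume that $J=\{i:\xi_i\le y_0\}$ is constant. For $i\notin J$ we have $y_i+y_0<\xi_i$, so $\omega_i=0$. For $i\in J$ we have $y_i'\le\xi_i-y_0'<0$, so $\mu_i'=0$. By (9),

$$\theta-\gamma y_0\le\sum_{i\in J}(\tilde g_i-\gamma y_i),\qquad \theta'-\gamma y'_0\ge\sum_{i\in J}(\tilde g_i-\gamma y'_i).$$

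In the limit, $g(J)=\bar\theta$.

Conversely, let $g(J)=\bar\theta$ and let $\varepsilon>0$ be small. Take $y=0$, $y_0'=\varepsilon$, $\theta=\bar\theta$ and $\theta'=\bar\theta+\gamma\varepsilon(|J|+1)$. Take $(\xi_i,y_i')=(0,-\varepsilon)$ for $i\in J$ and $(\xi_i,y_i')=(\varepsilon,0)$ for $i\notin J$. The KKT conditions hold with $\mu_i=\mu_i'=0$ on $J$ and $\omega_i=\omega_i'=0$ outside $J$. These feasible points have value $\varepsilon$ and tend to $z(g)$ as $\varepsilon\to0$. ■

**Theorem 5.1** *For every $\gamma\ge0$ and $k\ge3$, a formulation of $(\mathrm E_k)$ that is exact for the single objective $y_0'-y_0$ has at least $k^2/\log3$ pairs. This remains true if $R$ is an arbitrary convex set.*

**Proof:** For each of the $2^{k^2}$ integer points $g\in\Gamma$, choose $q(g)\in Q$ with $\pi(q(g))=z(g)$. Since $\bar\theta$ is not an integer, each of these $z(g)$ is a local solution by Lemma 5.1. There are only $3^p$ consistent patterns, so it suffices to show that the points $q(g)$ have distinct patterns.

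Suppose that $q(g)$ and $q(g')$ have the same pattern $\alpha$, where $g_i<g_i'$ for some $i>k$. Choose $J_0\subseteq[k]$ with $g(J_0)=2^k-g_i$, and let $J=J_0\cup\{i\}$. Then $g(J)<\bar\theta<g'(J)$. Hence the open segment between $q(g)$ and $q(g')$ contains a point $\hat q$ with $\pi(\hat q)=z(\hat g)$ and $\hat g(J)=\bar\theta$. By Lemma 2.1(i), $\hat q\in Q$ and $\alpha(\hat q)=\alpha$.

By Lemma 5.1 and exactness, $\hat q$ is not a local maximizer on $Q$. Lemma 2.1(ii) then gives $\tilde q\in Q$ with positive objective value and $\alpha(\tilde q)\supseteq\alpha$. By Lemma 2.1(i), the segment from $q(g)$ to $\tilde q$ lies in $Q$. Its image is a feasible segment that starts at $z(g)$ and along which the objective increases. This contradicts the local optimality of $z(g)$. ■
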